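# Multi Instance Learning For Overlapping Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a convolutional filter followed by max pooling. Polynomial-time guarantees were known for disjoint windows and for average pooling, and we give them for max pooling with overlapping windows. On sequences of i.i.d. Gaussian or isotropic log-concave symbols, every filter can be recovered from the pooled outputs, at every length and stride. The same holds on images at least twice as large as the filter in each direction, provided a corner weight is not negligible. For arbitrary symbol distributions and features with a margin, the classification error attainable in polynomial time is $(Bm)^{-\Theta(m)}$ for large $Bm$, the lower bound resting on a lattice assumption. Here $B\ge 1$ is the label imbalance and $m$ is the ratio of input length to filter length. The algorithms apply the Single Instance method to windows lying just outside the negative bags.

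## 1 Introduction

In Multi Instance Learning (MIL), a label is attached to a bag of instances and says only whether the bag contains a positive instance [2]. A common source of bags is a sliding window. The instances are the windows of a text, a DNA sequence or an image, and one classifier is applied to all of them. When that classifier is linear, this is a convolutional filter with max pooling.

If the windows are disjoint and the input symbols are i.i.d., the instances are independent, and the reduction of Blum and Kalai [4] gives an efficient learner. Usually, however, the windows overlap. A window next to a positive one then looks nothing like a typical negative, and the reduction fails. Overlap has been handled for average pooling [9]. To our knowledge, it has remained open whether a max-pooled filter with overlapping windows can be learned in polynomial time, even on Gaussian sequences.

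Our starting point is the analysis by Kozdoba et al. [1] of the Single Instance (SI) method, in which every instance inherits the label of its bag. They show that wrong positive labels are harmless whenever clean negatives outweigh them pointwise, so that imbalance buys tolerance to dependence. They describe the population optimum and do not consider running time.

We build an SI dataset in which this domination always holds. We take a negative sequence, append a fresh symbol at each end, and label the two new windows positive. These labels are often wrong. By shift invariance, each wrong label is matched by a clean negative at the edge of another bag.

Let $B$ be the ratio of negative to positive bags, and let $m$ be the number of disjoint windows that fit in the input. For i.i.d. symbols we prove the following.

- **Any noise-tolerant class.** The Blum–Kalai theorem extends to overlapping windows once $m$ is logarithmic in the size of the problem (Theorem 3.4).
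- **Any features with a margin.** For every $m\ge2$, a Perceptron reaches error $\varepsilon+\big(16/(B(m-1))\big)^m$ in polynomial time (Theorem 3.5).
- **A lower bound of the same form.** For $m\ge3$, no efficient learner always reaches error $(80Bm^2)^{-2m}$, under a lattice assumption (Theorem 3.6).
- **Log-concave symbols.** The residual error disappears, and the filter itself is recovered from the outputs $\max_j\mathrm{ReLU}(\theta\cdot W_j)$, or from binary labels when $B\ge2$. On sequences there is no condition on the filter or the length. On images the running time depends on a corner weight (Section 4).

Section 2 discusses earlier work. Section 3 treats arbitrary distributions and Section 4 treats log-concave ones. Section 5 states what remains open.

## 2 Literature

Blum and Kalai [4] reduce MIL with independent instances to learning with one-sided random noise. With arbitrary dependence, learning even rectangles is as hard as learning DNF [3]. Sabato and Tishby [5] show that dependent bags cost few additional samples, but their algorithm needs a learner that tolerates arbitrary one-sided noise. Goel and Klivans [6] handle dependent bags by a kernel method that is polynomial for constant margin. We allow an inverse-polynomial margin, or none.

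For convolutional filters with average pooling, Brutzkus and Globerson [7] treat disjoint Gaussian patches, Du, Lee and Tian [8] treat closely aligned patches, and Goel, Klivans and Meka [9] treat general overlaps. For max pooling, the analysis in [10] assumes disjoint patches drawn from orthogonal patterns. The recent estimator of Yang et al. [11] is analyzed for disjoint patches, with overlap named as a future direction.

One can also ignore weight sharing and learn a union of $M$ halfspaces, one for each window. The Gaussian bounds we know of for this problem, from [12] to the recent [13], are superpolynomial in $M$.

Several of our tools have precedents. Perceptron updates whose noise cancels in expectation appear in [14], and inverse-margin weights are used for Massart noise in [15, 16]. Lemma 3.1 is the usual local lemma induction [17], and Lemma 3.2 is a transfer operator argument. Spreading a union over a bag is the idea of [3]; we have to enforce it with i.i.d. symbols. Our use of a corner pixel resembles the observation in [9] that one disjoint patch makes average pooling easy.

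## 3 SI Analysis at the Edge of a Bag

Section 3.1 gives the model, Section 3.2 examines the dependence caused by overlap, and Section 3.3 contains the theorems.

### 3.1 Definitions

Let $(Z_i)_{i\in\mathbb Z}$ be i.i.d. symbols with an unknown distribution. The windows are $W_j=(Z_j,\dots,Z_{j+k-1})$. The instances are $x_j=\Phi(W_j)\in\mathbb R^d$, for a known feature map $\Phi$. For an unknown $c:\mathbb R^d\to\{0,1\}$, an example consists of $Z_1,\dots,Z_n$ and the label
$$y=\max_{1\le j\le M}c(x_j),\qquad M=n-k+1 .$$
Larger strides reduce to stride one by grouping consecutive symbols, padding with fresh ones if necessary. Running times count arithmetic operations and evaluations of $\Phi$.

The error of an instance classifier $h$ is
$$\mathrm{err}(h)=\Pr\Big[\max_{1\le j\le M}h(x_j)\ne y\Big].$$

Let $N_{i,j}$ be the event that $x_i,\dots,x_j$ are all negative. Put $\nu_\ell=\Pr[N_{1,\ell}]$, with $\nu_\ell=1$ for $\ell\le0$. We write $\nu=\nu_M$, assume $0<\nu<1$, and set
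$$B=\frac{\nu}{1-\nu},\qquad m=\Big\lfloor\frac nk\Big\rfloor,\qquad q=1-\nu_k,\qquad \lambda=\frac{16\ln(1+1/B)}{m-1}.$$
Statements involving $\lambda$ assume $m\ge2$. Note that $\lambda\le16/(B(m-1))$.

The learner can *pad* an example with $Z_0$ and $Z_{n+1}$, by taking symbols from further examples and ignoring their labels. We call the new instances $x_0$ and $x_{M+1}$ *probes*. The *probe error* of $h$ is
$$e(h)=\Pr\big[\,y=0,\text{ and }h\text{ accepts an instance of the bag or rejects a positive probe}\,\big].$$

### 3.2 Feature Dependence in Overlapping Windows

The mixing assumption of [1] says that wrongly labelled negatives have the same distribution as correctly labelled ones. The ordinary SI assignment can violate it badly. Suppose that $c$ accepts the windows beginning with a certain word. A window showing that word in second place is typically negative, but unless it is the last window, it occurs only in positive bags.

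Probes behave differently. Put
$$u=x_1,\quad v=x_{M+1},\quad u'=x_M,\quad v'=x_0,\quad R=N_{2,M}.$$
Shifting the sequence by one place gives
$$1-y=\mathbf 1_R\,(1-c(u)),\qquad (v',u',1-y)\ \overset{d}{=}\ \big(u,\,v,\,\mathbf 1_R\,(1-c(v))\big).\tag{1}$$
In particular, for every set $S$ of negative instances,
$$\Pr[y=0,\ x_0\in S]=\Pr[N_{1,M+1},\ x_1\in S]\le\Pr[y=0,\ x_1\in S].\tag{2}$$

Label $x_0$ by $1$ and $x_1$ by $0$ in every negative bag. By (2) and the formula for the SI optimum in [1, Theorem 3.3], that optimum is $1$ on positives and at most $1/2$ on negatives. It remains to learn from this dataset efficiently, and to show that the probes exhibit enough of the positives. Imbalance helps with both.

**Lemma 3.1.** *We have $q\le\lambda/8$. If $q\le1/4$, then $\nu_{\ell-k}\le2\nu_\ell$ for all $\ell$.*

*Proof.* Split the first $(m-1)k$ windows into $m-1$ consecutive groups of $k$. The odd-numbered groups use disjoint symbols, so $\nu\le e^{-q(m-1)/2}$. Since $1/\nu=1+1/B$, the first claim follows.

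The events $N_{1,\ell-k}$ and $N_{\ell+1,\ell+k}$ are independent, so $\nu_\ell-\nu_{\ell+k}\le q\nu_{\ell-k}$. The second claim is trivial for $\ell\le0$. If it holds for $\ell$, then $\nu_{\ell+k}\ge(1-2q)\nu_\ell\ge\nu_\ell/2$, so it holds for $\ell+k$. ∎

The next lemma says that the probes nearly satisfy the mixing assumption. Put $a^*=\nu_{M+1}/\nu$.

**Lemma 3.2.** *Let $V$ and $V^+$ be the laws of $x_1$ given $N_{1,M}$ and given $N_{1,M+1}$. Then*
$$a^*\,d_{TV}(V,V^+)\le q^{(m-1)/2}/\nu^2 .$$

*Proof.* Cut $Z_1,\dots,Z_{n+1}$ into blocks $Y_1,\dots,Y_m$, the first $m-1$ of length $k$. Let $b_i(Y_i,Y_{i+1})$ indicate that the $i$-th group of windows contains a positive. Let $T_i:L^2(Y_{i+1})\to L^2(Y_i)$ be the integral operator with kernel $1-b_i$.

This operator has norm at most $1$. It differs from a rank-one operator by one of Hilbert–Schmidt norm $\sqrt q$, so its second singular value is at most $\sqrt q$. Its second exterior power therefore has norm at most $\sqrt q$. For $T=T_1\cdots T_{m-1}$ and functions $f_1,f_2,g_1,g_2$ of norm at most one, it follows that
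$$\big|\det(\langle f_i,Tg_j\rangle)_{i,j\le2}\big|\le q^{(m-1)/2}.$$

Take $f_1=\mathbf 1\{x_1\in S\}$ and $f_2=1$. Let $g_1$ and $g_2$ be the indicators of $N_{(m-1)k+1,M}$ and $N_{(m-1)k+1,M+1}$. The determinant then equals $\nu\,\nu_{M+1}\,(V(S)-V^+(S))$. ∎

**Lemma 3.3.** *Every classifier $h$ satisfies $\mathrm{err}(h)\le\lambda^m+5M\,e(h)/\nu$.*

*Proof.* We may assume $\lambda<1$, so that $q<1/8$. Call a value $\omega$ of a window *right-bad* if $\Pr[N_{1,M}\mid W_1=\omega]<\nu/2$, and *left-bad* if $\Pr[N_{1,M}\mid W_M=\omega]<\nu/2$. A positive window is both.

Let $\beta$ be the probability that $W_1$ is right-bad. By independence and Lemma 3.1,
$$
\begin{aligned}
\beta\nu/2&\ge\Pr[W_1\text{ right-bad},\,N_{1,M}]\\
&\ge\Pr[W_1\text{ right-bad},\,N_{k+1,M}]-\Pr[N_{1,k}^c\cap N_{2k+1,M}]\\
&=\beta\nu_{M-k}-q\nu_{M-2k}\ \ge\ (\beta-2q)\nu_{M-k}.
\end{aligned}
$$
Since $\nu_{M-k}\ge\nu$, this forces $\beta\le4q$. Reversing the sequence gives the same bound for left-bad windows. The bag contains $m$ disjoint windows. So, except with probability $(8q)^m\le\lambda^m$, it contains a window that is bad in neither sense.

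Suppose that it does, that $y=1$, and that $h$ rejects the whole bag. There is a positive window to the left or to the right of the good one. Consider the left case, and let $j$ be the position of the nearest such window. Then for some $i>j$ the following event $A_{j,i}$ occurs:

- $c(x_j)=1$ and $h(x_j)=0$;
- $N_{j+1,i}$ holds;
- $W_i$ is the first window after $W_j$ that is not right-bad.

For fixed $j$ these events are disjoint. The event $A_{j,i}$ is determined by the symbols up to $Z_{i+k-1}$. Given such symbols, $N_{i,i+M-1}$ has probability at least $\nu/2$, and together with $A_{j,i}$ it implies $N_{j+1,j+M}$. Hence
$$\frac\nu2\sum_i\Pr[A_{j,i}]\le\Pr[c(x_j)=1,\ h(x_j)=0,\ N_{j+1,j+M}]\le e(h).$$
Summing over $j$ and over both sides gives $4Me(h)/\nu$. Errors on negative bags add at most $e(h)$. ∎

### 3.3 Results

We begin with the case in which mixing holds up to a negligible error. Under *one-sided noise* of rate $\eta$, positives are always labelled $1$, and each negative is labelled $1$ independently with probability $\eta$.

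**Theorem 3.4.** *Let $\mathcal A$ learn a class containing $c$ to expected error $\delta$ from $s$ examples, for every instance distribution and every one-sided noise rate $\eta\le1/2$. Suppose $\lambda\le1$. Then $\lceil s/\delta\rceil+1$ calls to $\mathcal A$, each using $s$ padded negative bags, produce a list whose best member $h$ satisfies*
$$\mathbb E\,\mathrm{err}(h)\le60M^2\delta+31M^2s\,\lambda^{(m-1)/2}/\nu^2 .$$

A nearly best member can be selected on held-out bags. If $\nu<\varepsilon$, the constant $1$ already has error below $\varepsilon$. Otherwise take $\delta=\varepsilon/(120M^2)$. The bound is then at most $\varepsilon$ once $m\ge C\log(Ms/\varepsilon)$, for an absolute constant $C$.

At this length, every class covered by [4] is learnable in polynomial time from overlapping windows. This includes parities, all classes learnable by statistical queries, and halfspaces without a margin on inputs of polynomial bit length [14].

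*Proof.* Fix $a\in[0,1]$. Draw a padded negative bag and a uniform index $J\in\{1,\dots,M\}$. Output one of
$$(x_0,1),\quad(x_{M+1},1),\quad(x_1,0),\quad(x_M,0),\quad(x_J,0),\quad(x_J,1)$$
with probabilities proportional to $1,1,1,1,1,a$. Run $\mathcal A$ on $s$ such examples, for each $a$ in a grid of mesh at most $\delta/s$.

Let $V,V',U$ be the laws of $x_1,x_M,x_J$ given $y=0$. By (2), the law of $x_0$ given $y=0$, restricted to negative instances, is $a^*V^+$. Define an ideal distribution by three changes: replace this measure by $a^*V$, make the mirror-image replacement for $x_{M+1}$, and set $a=a^*$.

In the ideal distribution, positives carry only the label $1$. Negatives carry label $0$ with measure $V+V'+U$, and label $1$ with $a^*$ times that measure. This is one-sided noise of rate $a^*/(1+a^*)\le1/2$.

Consider the grid point nearest to $a^*$. The total weight is at least $5$. By Lemma 3.2 and its mirror image, the actual and ideal distributions are therefore within total variation $\delta/s+\tau$, where $\tau=\lambda^{(m-1)/2}/\nu^2$. Thus the output $h$ has expected error at most $2\delta+s\tau$ under the ideal instance distribution.

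The total weight is at most $6$, so the error of any $h$ under that distribution is at least
$$\tfrac16\Big(\Pr[h(x_0)<c(x_0)\mid y=0]+\Pr[h(x_{M+1})<c(x_{M+1})\mid y=0]+U(h=1)\Big)\ge\frac{e(h)}{6M\nu}.$$
Lemma 3.3 now gives $\mathbb E\,\mathrm{err}(h)\le\lambda^m+30M^2(2\delta+s\tau)$, and $\lambda^m\le\tau$. ∎

For short sequences, mixing may fail substantially. We then use (1), which is exact at every length. Write $h_w(x)=\mathbf 1\{w\cdot x>0\}$. If $h_w$ rejects both $u$ and $v$, define
$$\Delta_w(v,u)=\frac{|w\cdot u|\,v-|w\cdot v|\,u}{|w\cdot u|+|w\cdot v|},$$
read as $(v-u)/2$ when the denominator vanishes. Otherwise put $\Delta_w(v,u)=0$. In the first case, $\Delta_w(v,u)$ is a convex combination of $v$ and $-u$. In all cases,
$$w\cdot\Delta_w(v,u)=0,\qquad\Delta_w(u,v)=-\Delta_w(v,u).\tag{3}$$

**Probe Perceptron.** Start from $w_0=0$. In each of $T$ rounds, draw a padded example and add to the current vector $w$ the update
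$$g=(1-y)\big(\Delta_w(v,u)+\Delta_w(v',u')-x^+\big).$$
Here $x^+$ is the first instance of the bag accepted by $h_w$, or $0$ if there is none. Return $h_w$ for $w$ chosen uniformly from $w_0,\dots,w_{T-1}$.

**Theorem 3.5.** *Let $c=h_{w^*}$ with $\|w^*\|=1$. Suppose that $\mathbb E\max\|x\|^2\le1$, where the maximum is over the bag and its probes. For $\gamma>0$, let $\sigma$ be the probability that one of these instances has $|w^*\cdot x|<\gamma$. Then the Probe Perceptron satisfies*
$$\mathbb E\,e(h)\le\sigma+\frac3{\gamma\sqrt T}.\tag{4}$$
*In particular, if $\sigma=0$ and $T\ge(15M/(\gamma\nu\varepsilon))^2$, then $\mathbb E\,\mathrm{err}(h)\le\varepsilon+\lambda^m$.*

*Proof.* Fix $w$. By (1) and (3), the wrongly labelled probes cancel in expectation:
$$
\begin{aligned}
&\mathbb E\big[(1-y)(1-c(v))\Delta_w(v,u)\big]+\mathbb E\big[(1-y)(1-c(v'))\Delta_w(v',u')\big]\\
&\qquad=\mathbb E\big[\mathbf 1_R(1-c(u))(1-c(v))\big(\Delta_w(v,u)+\Delta_w(u,v)\big)\big]=0 .
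\end{aligned}
$$
So $g$ has the same mean as
$$\bar g=(1-y)\big(c(v)\Delta_w(v,u)+c(v')\Delta_w(v',u')-x^+\big).$$
When $y=0$, all instances of the bag are negative. Each of the three terms of $\bar g$ therefore has nonnegative inner product with $w^*$.

Suppose that the event defining $e(h_w)$ occurs and all instances have margin at least $\gamma$. If $h_w$ accepts an instance of the bag, then $-w^*\cdot x^+\ge\gamma$. Otherwise $h_w$ rejects $u$, $u'$ and a positive probe, and the term of that probe contributes at least $\gamma$. Hence
$$\mathbb E[w^*\cdot g\mid w]\ge\gamma\,(e(h_w)-\sigma).$$

By (3) we have $w\cdot g\le0$. Also $\mathbb E\|g\|^2\le9$, so $\mathbb E\|w_T\|^2\le9T$. It follows that
$$\gamma\sum_{i<T}\big(\mathbb E\,e(h_{w_i})-\sigma\big)\le\mathbb E[w^*\cdot w_T]\le3\sqrt T,$$
which is (4). The last claim follows from Lemma 3.3. ∎

The proof of (4) used only (1) and the fact that $u$ and $u'$ belong to the bag. We will reuse it for images.

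The term $\lambda^m$ is not needed statistically, since polynomially many bags suffice for error $\varepsilon$ [5]. We now show that a term of this form is needed computationally. Klivans and Sherstov [18] proved the following. A polynomial-time PAC learner for intersections of polynomially many halfspaces over $\{\pm1\}^D$, with polynomially bounded integer weights, would give polynomial-time quantum algorithms for $\tilde O(N^{1.5})$-approximate SVP and SIVP on $N$-dimensional lattices.

**Theorem 3.6.** *Fix $m\ge3$ and $B\ge1$. Suppose that some learner reaches expected error $(80Bm^2)^{-2m}$ in polynomial time whenever $n=mk$, the balance is at least $B$, the map $\Phi$ is efficiently computable with values in the unit ball, and $c$ is linear with inverse-polynomial margin. The learner may output any efficiently computable function of the sequence. Then the quantum algorithms above exist.*

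*Proof.* By complementation, it suffices to learn a union $f=H_1\cup\dots\cup H_k$ under an arbitrary distribution $\mathcal D$. By repeating halfspaces we may take $k\ge20$. Write $H_o=\{z:a_o\cdot(z,1)>0\}$, where the $a_o$ are polynomially bounded integer vectors and $a_o\cdot(z,1)$ is never zero.

*The model.* Put $n=mk$ and $L=m-2$. A symbol has each type $i\in\{-L,\dots,L\}$ with probability $1/(4Bmn)$, and is blank otherwise. A symbol of type $0$ also carries a point $z\sim\mathcal D$. A window is positive if one of the following holds.

1. Its first symbol has type $i\ge0$, and it contains no symbol of type $i+1$.
2. Its last symbol has type $i\le0$, and it contains no symbol of type $i-1$.
3. It contains two or more points.
4. It contains exactly one point $z$, in place $o$, and $z\in H_o$.

An all-blank sequence is negative. So $\Pr[y=1]\le1/(2B)$, and the balance is at least $B$.

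Let $\Phi=(1,0)$ if one of rules 1–3 applies. Let $\Phi=(-1,0)$ if none of them applies and the window has no point. In the remaining case let $\Phi=(0,e_o\otimes(z,1))/\sqrt{D+1}$. This map does not depend on $f$, and the vector $(1,a_1,\dots,a_k)$ realizes $c$ with inverse-polynomial margin.

*Simulation.* If one of rules 1–3 applies in the bag, then $y=1$. Otherwise, consider a point at position $P$. As long as a symbol of type $i\ge0$ lies at a position at most $M$, a symbol of type $i+1$ follows it within $k-1$ places. There is no type $L+1$, so $P+L(k-1)>M$, which gives $P\ge k$. Symmetrically, $P\le M$.

Every point therefore occupies each of the $k$ places in some window of the bag, and is the only point in that window. So $y$ is the OR of the values $f(z)$ over the points in the sequence. Labelled sequences can thus be generated exactly from examples of $f$.

*Prediction.* Let $\ell=(n/2-3k/4)/L$, which lies in $[k/2,3k/4]$. Let $G$ be the event that each type $i$ occurs exactly once, within distance $k/20$ of $n/2+i\ell$.

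On $G$, consecutive types appear in order and fewer than $k$ places apart. Type $L$ lies beyond position $M$, and type $-L$ lies before position $k$. So rules 1–3 do not apply, and $y=f(z)$ for the unique point $z$.

There are $2m-3$ types, each with at least $k/20$ allowed positions. The other symbols are all blank with probability at least $1/2$. Hence
$$\Pr[G]\ge\tfrac12(80Bm^2)^{-(2m-3)}\ge100\,(80Bm^2)^{-2m}.$$
The learner's expected error given $G$ is therefore at most $1/100$. Given $G$, the point has law $\mathcal D$ and is independent of the positions. Planting a test point in a random sequence from $G$ gives a weak learner for $f$ under every $\mathcal D$. Boosting [19] turns it into a PAC learner. ∎

When $B\ge1$ and $Bm$ exceeds an absolute constant, the bounds in Theorems 3.5 and 3.6 both have the form $(Bm)^{-\Theta(m)}$. This is a computational counterpart of the finding in [1] that imbalance determines how much dependence can be tolerated.

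## 4 Log-Concave Inputs

In this section the symbols are isotropic and log-concave on $\mathbb R^b$, for example standard Gaussian. A window $W$ is positive when $\theta\cdot W>t$, where $\|\theta\|=1$. To *recover the filter* means to output $(\hat\theta,\hat t)$ such that, with probability at least $1-\varepsilon$,
$$\|\hat\theta-\theta\|+|\hat t-t|\le\varepsilon .$$
Each algorithm is given upper bounds on the parameters in its running time.

We use three standard facts [20].

- Marginals of log-concave functions are log-concave.
- An isotropic log-concave density is at most $1$ on $\mathbb R$, and at most an absolute constant $C_0$ on $\mathbb R^2$.
- A log-concave variable exceeds its mean with probability at least $1/e$.

Recovery implies prediction. By the density bound and Chebyshev's inequality at distance $\varepsilon^{2/3}$ from the threshold, a recovered filter has $\mathrm{err}\le3M\varepsilon^{2/3}$.

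### 4.1 Sequences

**Theorem 4.1.** *Suppose that $B\ge2$, or that $m\ge2$ and $\lambda\le2$. Then the filter can be recovered in time polynomial in $n$, $b$, $B+1/B$ and $1/\varepsilon$.*

The reason is that the negative inputs form a convex set, and a halfspace that cuts a convex set is determined by that cut.

**Lemma 4.2.** *There is an absolute constant $C\ge1$ with the following property. Let $X$ be isotropic and log-concave in dimension at least two, let $K$ be convex, and let $\alpha,\alpha'$ be unit vectors. Suppose that the parts of $K$ on the two sides of the hyperplane $\alpha\cdot x=t$ each have probability at least $p$. Put*
$$\delta=\Pr\big[X\in K,\ \mathbf 1\{\alpha\cdot X>t\}\ne\mathbf 1\{\alpha'\cdot X>t'\}\big].$$
*If $\delta\le p^6/C$, then $\|\alpha-\alpha'\|+|t-t'|\le C\delta/p^6$.*

*Proof.* Restrict the law of $X$ to $K$, and project it onto a plane containing $\alpha$ and $\alpha'$. The result has a log-concave density $f\le C_0$. Let $r_0=\sqrt{8/p}$ and $f_0=p/(4\pi r_0^2)$, and consider the convex set
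$$\Lambda=\{z:\|z\|\le r_0,\ f(z)\ge f_0\}.$$
The mass outside $\Lambda$ is at most $2/r_0^2+\pi r_0^2f_0=p/2$. So the part of $\Lambda$ on each side of the line $\alpha\cdot z=t$ has area at least $p/(2C_0)$.

The inradius of a planar convex set is at least its area divided by its perimeter. Each part thus contains a disc of radius $r=p/(4\pi C_0r_0)$. By convexity, $\Lambda$ contains a disc of radius $r$ whose centre $z_0$ lies on the line. Inside this disc, the two half-planes disagree on area at most $\delta/f_0=\eta r^2$, where $\eta=O(\delta/p^5)$. For large $C$ we have $\eta<1$.

Let $s=|\alpha'\cdot z_0-t'|$. Consider the part of the disc between the second line and its parallel through $z_0$. Its area is the difference between the areas that the two half-planes cut from the disc, so it is at most $\eta r^2$. It contains a triangle of area $r\min(s,r)$, so $s\le\eta r$.

Moving the second line to $z_0$ adds at most $\eta r^2$ to the area of disagreement. That area is then $\varphi r^2$, where $\varphi$ is the angle between $\alpha$ and $\alpha'$. Thus $\|\alpha-\alpha'\|\le\varphi\le2\eta$, and $|t-t'|\le2\eta r_0+\eta r$. Both are $O(\delta/p^6)$. ∎

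**Lemma 4.3.** *Suppose that (1) holds, and that $\Pr[y=0,\ c(v)=i]\ge p$ for $i=0,1$. Then the filter can be recovered in time polynomial in the input dimension, $1/p$ and $1/\varepsilon$.*

*Proof.* Let $d_0$ be the dimension of a window. Take
$$\Phi(W)=\frac{(W,1)}{\rho},\qquad \rho^2=(M+2)(d_0+1),\qquad w^*=\frac{(\theta,-t)}{\sqrt{1+t^2}}.$$
The moment condition of Theorem 3.5 holds. Chebyshev's inequality gives $t^2\le1/p$. The density bound then gives
$$\sigma\le2(M+2)\gamma\rho\sqrt{1+1/p}.$$
Choose $\gamma$ inverse-polynomially small and $T$ polynomially large. By (4) and Markov's inequality, $2e(h)<\varepsilon p^6/C$ with probability at least $1-\varepsilon$.

The set $K=\{y=0\}$ is convex in the padded input. On $K$, the classifier $h$ rejects a positive $v$ with probability at most $e(h)$. By (1), it accepts a negative $v$ with probability at most
$$\Pr[R,\ c(v)=0,\ h(v)=1]=\Pr[y=0,\ h(u')=1]\le e(h).$$
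Since $2e(h)<p$, the classifier $h$ is not constant. So it has the form $\mathbf 1\{\hat\theta\cdot W>\hat t\}$ with $\|\hat\theta\|=1$. Apply Lemma 4.2, with $\theta$ and $\hat\theta$ placed on the coordinates of the probe $v$. ∎

*Proof of Theorem 4.1.* First, $\Pr[y=0,\ c(v)=0]=\nu_{M+1}\ge\nu/2$. When $B\ge2$, this follows from $\nu_{M+1}\ge2\nu-1$ and $\nu\ge2/3$. When $\lambda\le2$, it follows from Lemma 3.1.

Next, let $F_i$ be the indicator of $N_{i+1,i+M}$. The variables $F_0$ and $F_n$ are independent. If $F_0=1$ and $F_n=0$, then the sequence $F_i$ drops from $1$ to $0$ at one of $n$ steps. By shift invariance,
$$\nu(1-\nu)\le n\Pr[F_0=1,\ F_1=0]=n\Pr[y=0,\ c(v)=1].$$
So Lemma 4.3 applies with $p=\nu(1-\nu)/(2n)$, and $1/p=2n(B+2+1/B)$. ∎

### 4.2 Images and Real Outputs

Now let the symbols be the pixels of an $n_1\times n_2$ image, and let the bag consist of all $k_1\times k_2$ patches. Put $M_i=n_i-k_i+1$ and $M=M_1M_2$. A shift would exchange a whole row of patches, so we need a different probe. Let $\kappa$ be the norm of the weights that $\theta$ gives to the top-left pixel of a patch. Any other corner would serve equally well.

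**Theorem 4.4.** *Suppose that $n_i\ge2k_i-1$ for $i=1,2$, that $B\ge9$, and that $\kappa>0$. Then the filter can be recovered in time polynomial in $n_1n_2$, $b$, $B$, $1/\kappa$ and $1/\varepsilon$.*

*Proof.* Let $u=u'$ be the top-left patch. Let $v=v'$ be the same patch with its top-left pixel redrawn. Let $R$ be the event that all other patches are negative. No other patch contains that pixel, so exchanging its two copies proves (1). Also
$$\Pr[y=0,\ c(v)=0]\ge1-2(1-\nu)\ge4/5 .$$
By Lemma 4.3, it remains to bound $\Pr[y=0,\ c(v)=1]$ from below.

Extend the image to an infinite i.i.d. array, and index patches by their top-left pixels. Let $Q_s=[1,sM_1]\times[1,sM_2]$. The set $Q_3\setminus Q_2$ consists of five translates of $Q_1$, so it has no positive patch with probability at least $1-5/(B+1)\ge1/2$. Since $M_i\ge k_i$, its patches share no pixel with those of $Q_1$. Thus, with probability at least $(1-\nu)/2$, there is a positive in $Q_1$ and none in $Q_3\setminus Q_2$.

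On this event, choose a positive position in $Q_2$ that is maximal in the coordinatewise order. It is the only positive in the translate of $Q_1$ that has it as top-left corner. There are $4M$ positions in $Q_2$, so
$$\Pr[R,\ c(u)=1]\ge p_0:=\frac{1-\nu}{8M}.$$
We also have $\Pr[R,\ c(u)=0]=\nu\ge p_0$.

Apply Lemma 4.2 to the convex set $R$ and the halfspaces $\{c(u)=1\}$ and $\{c(v)=1\}$. Their unit normals are at distance $\sqrt2\,\kappa$, and $\kappa\le1$. Hence
$$\Pr[R,\ c(u)\ne c(v)]\ge\kappa p_0^6/C .$$
By symmetry, $\Pr[y=0,\ c(v)=1]$ is half of the left side. ∎

With real outputs, the learner can choose the imbalance itself.

**Corollary 4.5.** *Let $\theta\ne0$ have any norm, and let the outputs be $Y=\max_j\mathrm{ReLU}(\theta\cdot W_j)$. For sequences of any length $n\ge k$, one can find $\tilde\theta$ with $\|\tilde\theta-\theta\|\le\varepsilon\|\theta\|$, with probability at least $1-\varepsilon$, in time polynomial in $n$, $b$ and $1/\varepsilon$. For images with $n_i\ge2k_i-1$, the same holds with an additional polynomial dependence on $1/\kappa$, where $\kappa$ refers to $\theta/\|\theta\|$.*

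*Proof.* We have $\Pr[Y>0]\ge1/e$, and $Y$ has no positive atoms. An empirical quantile therefore gives, with high probability, a level $\ell>0$ with $1/20\le\Pr[Y>\ell]\le1/10$.

The labels $\mathbf 1\{Y>\ell\}$ come from the filter $\theta/\|\theta\|$ with threshold $t=\ell/\|\theta\|$, and their balance lies in $[9,19]$. The density bound gives $t\ge1/e-1/10>1/4$. Apply Theorem 4.1 or Theorem 4.4 with accuracy a small constant times $\varepsilon$, and return $\tilde\theta=\ell\hat\theta/\hat t$. ∎

## 5 Conclusions and Future Work

A max-pooled filter with overlapping windows can be learned from the edges of negative bags, where the wrong SI labels cancel. On isotropic log-concave sequences this recovers every filter from its pooled outputs. For general i.i.d. symbols and features with a margin, it leaves an error that decreases with imbalance and length. Under a lattice assumption, that error is optimal for efficient learners up to the constant in the exponent.

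Two cases are not settled here. For images, we need log-concave pixels and a corner weight of inverse-polynomial size. A small random perturbation of any filter supplies such a weight with high probability, but we do not know whether worst-case filters are learnable. For short log-concave sequences with binary labels, our proof does not cover data in which most bags are positive, since almost every probe may then be positive as well.
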